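# Optimal Iteration Complexity of Superset Algorithms for Robust Optimization with Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Superset and cutting-set algorithms for robust optimization alternate between solving a subproblem and refining a polytopic model of each uncertainty set. Experiments of Li, Kim and Leyffer suggest that the superset approach scales well with the number $I$ of robust constraints. The standard guarantee at high accuracy, however, is the $\tilde O(\sqrt I)$ iterations of interior-point methods. We determine the dependence on $I$ for convex problems whose uncertainty sets have a fixed dimension $p\ge2$. With one cut per constraint per iteration, the optimal iteration count is $I^{1/6+o(1)}$ for $p=2$ and $I^{1/4+o(1)}$ for $p=3$. For every $p$, if each constraint may receive about $M$ cuts in total, the optimal count is $1+\sqrt I\,M^{-2/(p-1)}$ up to a factor $I^{o(1)}$. The upper bounds yield exactly feasible points and depend polylogarithmically on the accuracy. The lower bounds hold for all randomized algorithms, even on robust linear programs. All bounds count rounds of oracle calls and leave other computation unrestricted.

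## 1 Introduction

We study the robust optimization problem

$$f^*=\min_{x\in\mathcal X} f(x)\quad\text{s.t. } u^\top h_i(x)\le b_i(x)\quad\forall u\in\mathcal U_i,\ i=1,\dots,I. \tag{1}$$

The dimension $p\ge2$ of the uncertainty sets $\mathcal U_i$ is fixed, and $I$ is large. For $0<\epsilon\le1/4$, an *$\epsilon$-solution* is an exactly feasible point with $f(x)\le f^*+\epsilon$.

**Assumption 1.**

1. The set $\mathcal X\subset\mathbb R^n$ is compact and convex. The functions $f,h_i,b_i$ are continuous, with $|f|,\|h_i\|,|b_i|\le1$.
2. Each $\mathcal U_i$ is a nonempty compact convex subset of the unit ball of $\mathbb R^p$.
3. The function $f$ is convex, and so is $u^\top h_i-b_i$ for every $u\in\mathcal U_i$.
4. Some point of $\mathcal X$ satisfies all constraints with slack at least $\epsilon$.

**Remark.** The bounds in items 1 and 2 are a normalization. The point in item 4 need not be known, and $n$ is arbitrary. Item 3 is a real restriction compared with the setting of [1].

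Multiperiod models have this form, with one small uncertainty set per period. For example, the production model in [1] has $p=3$. Li, Kim and Leyffer [1] replace each $\mathcal U_i$ by a polytopic superset and add at most one cut to it per iteration. They report that their advantage over the classical exchange method [2, 3] grows with $I$, but they prove no iteration bound. We ask how the iteration count must grow with $I$ when the cuts are chosen as well as possible.

Earlier guarantees fall into two groups. Online and first-order methods [4, 5, 6] need polynomially many iterations in $1/\epsilon$, and approximating every set uniformly [7] needs polynomially many cuts in $1/\epsilon$. The second group depends only logarithmically on $\epsilon$. Path following with the universal barrier [8] takes $\tilde O(\sqrt I)$ iterations. The closest work is that of Dong, Jiang, Lee, Padmanabhan and Ye [9], who optimize over $I$ coupled low-dimensional convex sets with $\tilde O(I)$ sequential oracle calls. The classical lower bounds on parallel rounds [10, 11] hide a high-dimensional function. They do not apply here, because the coupling is known and each unknown set has fixed dimension.

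Our contribution is the following set of matching upper and lower bounds (Theorems 1 and 2). A *call* produces one cut, and a *round* corresponds to an iteration.

| Budget of each constraint | Optimal number of rounds |
|---|---|
| one call per round, $p=2$ | $I^{1/6}$ |
| one call per round, $p=3$ | $I^{1/4}$ |
| $m\ge\max\{1,I^{(p-3)/8}\}$ calls per round, any $p$ | $1+I^{(p-1)/(2p+2)}\,m^{-2/(p+1)}$ |
| $\tilde O(M)$ calls in total, any $M\ge1$, any $p$ | $1+\sqrt I\,M^{-2/(p-1)}$ |

The entries are exact up to a factor $I^{o(1)}$ whenever $\epsilon\le1/(3I)$ and $\log(1/\epsilon)=I^{o(1)}$. For $p\ge4$ and one call per round, we show that the exponent of $I$ lies between $\frac12-\frac1{p+1}$ and $\frac12-\frac1{2p}$. Thus the interior-point exponent $1/2$ can be beaten in every fixed dimension, and it is optimal in the limit $p\to\infty$.

Section 2 defines the model and derives an inequality between solutions of different instances. Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 proves the lower bound, and Section 6 lists open questions.

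## 2 Background

We write $\|\cdot\|$ for the Euclidean norm, $[a]^+=\max\{a,0\}$, $[a]^-=\max\{-a,0\}$ and $k=p+1$. Constants may depend on $p$. The notation $\tilde O$ hides powers of $\log(I/\epsilon)$.

### 2.1 Rounds and Calls

The data $\mathcal X,f,h_i,b_i$ are known. An *instance* $\omega$ consists of sets $\mathcal U_i$ satisfying Assumption 1, together with an oracle for each set.

A *call* submits a convex function $\varphi:\mathbb R^p\to\mathbb R$ to one oracle. It returns a minimizer of $\varphi$ on $\mathcal U_i$ and a normal vector of $\mathcal U_i$ that certifies optimality. This covers the Euclidean projection in [1] and the worst-case search in [2, 3]. Our lower bound allows all such calls, while our upper bounds use only linear $\varphi$.

A *round* is a collection of calls chosen before any of their answers is seen. An algorithm may be randomized and may compute freely between rounds. On every instance it must return an $\epsilon$-solution with probability at least $2/3$.

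### 2.2 The Superset Algorithm

Starting from a box, the cuts obtained from the calls define polytopes $\mathcal S_i\supseteq\mathcal U_i$. The method of [1] solves

$$\min_{x\in\mathcal X}f(x)\quad\text{s.t. }u^\top h_i(x)\le b_i(x)\quad\forall u\in\mathcal S_i,\ i=1,\dots,I, \tag{2}$$

and then cuts off the scenarios identified by the nonzero multipliers. Every solution of (2) is feasible in (1).

**Example.** Let each $\mathcal U_i$ be the unit disk, with initial superset $[-1,1]^2$. Minimize $t$ subject to $u_1+u_2\le t+i/(2I)$ for $u\in\mathcal U_i$. An uncut constraint requires $t\ge2-i/(2I)\ge3/2$. After its projection cut, it is satisfied by $t=\sqrt2$. Hence only one constraint is active at a time, and this rule takes at least $I$ iterations.

Any algorithm in our model can finish with (2). If it finds an $\epsilon$-solution $\bar x$, one more round in the directions $h_i(\bar x)$ makes $\bar x$ feasible in (2). Solving (2) then gives an $\epsilon$-solution, and it never gives an infeasible point.

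### 2.3 Primal-Dual Pairs

Let $\mathcal C_i=\{\lambda(u,1):\lambda\ge0,\ u\in\mathcal U_i\}\subset\mathbb R^k$, and let $\mathcal C_i^*$ be its dual cone.

**Proposition 1.** *There is a finite set $\mathcal X_0\subset\mathcal X$, depending only on the known data and $\epsilon$, with the following property. To each instance $\omega$ one can assign $x(\omega)\in\mathcal X_0$ and vectors $y_i(\omega)\in\mathcal C_i^*$, $z_i(\omega)\in\mathcal C_i$ of norm at most $1$ such that:*

1. *$f(x(\omega))\le f^*(\omega)+\epsilon$.*
2. *The point $x(\omega)$ is feasible for every instance $\omega'$ with $\|y(\omega)-y(\omega')\|\le\epsilon^2/100$, where $y=(y_1,\dots,y_I)$.*
3. *The numbers $g_i(\omega,\omega')=y_i(\omega)^\top z_i(\omega')$ satisfy*

$$\sum_i\big(g_i(\omega,\omega')+g_i(\omega',\omega)\big)\le-\frac{\epsilon^2}{40I}\|y(\omega)-y(\omega')\|^2. \tag{3}$$

*Proof.* Put $\zeta=\epsilon^2/16$ and $Y_i(x)=\frac12(-h_i(x),\,b_i(x)-\zeta)$, so that $\|Y_i\|\le1$. Let $\mathcal Y$ be the convex hull of $\{(f(x),Y(x)):x\in\mathcal X\}$. Let $(t(\omega),y(\omega))$ solve

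$$v(\omega)=\min\Big\{t+\frac{\epsilon}{4I}\|y\|^2:\ (t,y)\in\mathcal Y,\ y_i\in\mathcal C_i^*\ \forall i\Big\}.$$

Mixing an optimal point of (1) with weight $\zeta/\epsilon$ of the strictly feasible point $x^\circ$ gives a feasible point of this problem. Hence $t(\omega)\le f^*+\epsilon/8+\epsilon/4$.

We have $Y_i(x^\circ)^\top(u,1)\ge\epsilon/4$ on $\mathcal U_i$, so Slater's condition gives multipliers $\hat z_i=\lambda_i(u_i,1)\in\mathcal C_i$. Evaluating the Lagrangian at $x^\circ$ gives $\sum_i\lambda_i\le9/\epsilon$. Thus $z_i=\epsilon\hat z_i/20$ has norm at most $1$.

The Lagrangian of $\omega'$ is minimized over $\mathcal Y$ at the solution of $\omega'$. Its quadratic term therefore gives

$$v(\omega)-\sum_iy_i(\omega)^\top\hat z_i(\omega')\ge v(\omega')+\frac{\epsilon}{4I}\|y(\omega)-y(\omega')\|^2 .$$

Adding the same inequality with $\omega$ and $\omega'$ exchanged proves (3).

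Write $(t(\omega),y(\omega))$ as a convex combination of points $(f(x),Y(x))$, and let $\bar x$ be the same combination of the points $x$. Then $f(\bar x)\le t(\omega)$. For $\omega'$ as in item 2 and $u\in\mathcal U_i(\omega')$, convexity gives

$$b_i(\bar x)-u^\top h_i(\bar x)\ge\zeta+2y_i(\omega)^\top(u,1)\ge\zeta-2\sqrt2\,\epsilon^2/100\ge\zeta/2 .$$

By compactness, there is a finite $\mathcal X_0$ such that rounding to it changes each of $f,h_i,b_i$ by at most $\zeta/4$. Let $x(\omega)$ be the rounding of $\bar x$. ∎

## 3 Look-Ahead Superset Algorithm

Section 3.1 gives the idea. Section 3.2 constructs norms adapted to the possible solutions, and Section 3.3 turns a norm into cuts. Section 3.4 states the algorithm.

### 3.1 Sketch of the Algorithm

We first assume that the instance is drawn from a known prior with finite support. The minimax principle [12] removes this assumption in Section 4. A similar use of priors appears in bandit convex optimization [13].

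The algorithm occasionally discards instances from consideration. Throughout, $\mu$ denotes the current posterior restricted to the retained instances. It is not renormalized, so its mass is at most $1$. We measure progress by

$$B_i(\mu,s)=\iint\big[\,|g_i(\omega,\omega')|-s\,\big]^+\,d\mu(\omega)\,d\mu(\omega'),\qquad B(\mu,s)=\sum_iB_i(\mu,s).$$

By (3), once $B(\mu,0)$ is tiny, most retained instances have nearly the same solution. Also by (3), the positive $g_i$ are bounded in total by the negative ones. Cuts make the negative ones small relative to a norm of our choice.

We choose norms in which the solutions of the remaining instances are small. In particular, we cut constraints before they become active. Each constraint needs a new norm only logarithmically often, so at a random time few norms are too new to have been exploited. Finally, (3) holds for every pair of instances. This forces large individual terms $g_i$ to be rare, which is needed for the optimal exponent.

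### 3.2 Balanced Norms

Fix $\eta\in(0,1)$. A norm $N$ on $\mathbb R^k$ is *admissible* if $\eta\|v\|\le N(v)\le\|v\|/\eta$. With $N^*$ the dual norm, define

$$r_{i,N}(\omega)=\max\{N(y_i(\omega)),\ N^*(z_i(\omega))/k\}.$$

The next proposition is a thresholded relative of Lewis's change of density [14].

**Proposition 2.** *For every $i$, $\mu$ and $\rho\ge0$, there is an admissible norm $N$ with*

$$\int[r_{i,N}-\rho]^+d\mu\le2\Big(\sqrt{B_i(\mu,\rho^2)}+\eta\Big).$$

*Proof.* Let $b=B_i(\mu,\rho^2)$ and $\beta=\sqrt b+\eta$. The set

$$E=\Big\{v:\ \|v\|\le1/\eta,\ \int[\,|v^\top z_i|-\rho\,]^+d\mu\le\beta\Big\}$$

is compact, convex and symmetric, and it contains the ball of radius $\eta$. Let $N$ be the norm with unit ball $E$.

Suppose $\|y\|\le1$ and $t=N(y)>\max\{\rho,\eta\}$. Then $y/t$ lies on the boundary of $E$ and $\|y/t\|<1/\eta$, so the integral constraint is tight at $y/t$. Since $t>\rho$, we get $\int[\,|y^\top z_i|-\rho^2]^+d\mu\ge t\beta$. Integrating over $y=y_i(\omega)$ yields

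$$\int[N(y_i)-\rho]^+d\mu\le\eta+b/\beta\le\beta .$$

Next choose $v_1,\dots,v_k\in E$ maximizing the absolute determinant. Every point of $E$ has coefficients in $[-1,1]$ in this basis, so $N^*(z)\le\sum_l|v_l^\top z|$. Hence

$$[N^*(z_i)/k-\rho]^+\le\frac1k\sum_l[\,|v_l^\top z_i|-\rho\,]^+,$$

and the right side integrates to at most $\beta$. Adding the two bounds proves the claim. ∎

### 3.3 Probes and Cuts

A *probe* is a subroutine that makes $O(\log(2/\eta))$ successive linear calls to one oracle and has finitely many possible outcomes. We adapt Dudley's approximation [7] to cones in an arbitrary admissible norm.

**Proposition 3.** *Let $Q(\alpha)=\lceil C_p\alpha^{-(p-1)/2}\rceil$ for a suitable constant $C_p$. Each admissible norm $N$ has a list of probes, taken from one finite family, with the following property. If $\alpha\in[\eta,1]$ and two instances give equal outcomes on the first $Q(\alpha)$ probes at constraint $i$, then*

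$$[g_i(\omega,\omega')]^-\le\alpha\,r_{i,N}(\omega)\,r_{i,N}(\omega'). \tag{4}$$

*Proof.* By John's theorem and compactness, a fixed finite family of matrices contains an $R$ with $\|Rz\|\le N^*(z)\le C\|Rz\|$ for all $z$. Put $\mathcal K=R\,\mathcal C_i$, and let $\eta_0$ be a sufficiently small constant multiple of $\eta$.

For a facet $F$ of $[-1,1]^k$, let $\Sigma_F$ be the sphere in the affine hull of $F$ with the same center and radius $3\sqrt p$. For $a\in\Sigma_F$, the probe returns a multiple of $\eta_0$ within $\eta_0$ of

$$\Phi_{\mathcal K}(a)=\min_{w\in F}\Big(\|a-w\|+\frac{\operatorname{dist}(w,\mathcal K)}{\eta_0}\Big)=\max_{v\in\mathcal K^*,\,\|v\|\le1}\ \min_{w\in F}\Big(\|a-w\|-\frac{v^\top w}{\eta_0}\Big).$$

The last expression maximizes a known concave function of range $O(1/\eta)$. One linear call separates a point from $\mathcal K^*$. Since $\mathcal C_i^*$ contains the ball of radius $1/2$ about $(0,1)$, the feasible set contains a ball of radius $\Omega(\eta^2)$. The ellipsoid method needs a number of separation calls logarithmic in the range, the inverse radius and the inverse accuracy [15, Theorem 2.4]. So this subroutine is a probe.

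Now suppose the cones $\mathcal K,\mathcal K'$ of $\omega,\omega'$ give equal outcomes on a $\theta$-net of every $\Sigma_F$, where $\theta\le1$. Let $w'\in\mathcal K'\cap F$. At each net point, $\Phi_{\mathcal K}(a)\le\|a-w'\|+2\eta_0$. Hence the convex set

$$E=\{w\in F:\operatorname{dist}(w,\mathcal K)\le(4\sqrt p+2)\eta_0\}$$

is nonempty, and $\operatorname{dist}(a,E)\le\|a-w'\|+2\eta_0$.

Suppose $\Delta=\operatorname{dist}(w',E)>0$, and let $v$ be the unit vector from the nearest point of $E$ to $w'$. The ray $w'+\mathbb R_+v$ meets $\Sigma_F$ at distance at least $2$ from $w'$. For a net point $a$ within $\theta$ of that intersection,

$$v^\top(a-w')+\Delta\le\operatorname{dist}(a,E)\le\|a-w'\|+2\eta_0\le v^\top(a-w')+\theta^2+2\eta_0 .$$

Thus in all cases $\operatorname{dist}(w',\mathcal K)=O(\theta^2+\eta_0)$. By homogeneity, each $z\in\mathcal C_i(\omega')$ has a point $\hat z\in\mathcal C_i(\omega)$ with $N^*(z-\hat z)=O(\theta^2+\eta_0)N^*(z)$. Because $y_i(\omega)^\top\hat z\ge0$, inequality (4) follows when $\theta^2$ is a small constant multiple of $\alpha$.

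The spheres have dimension $p-1$, so the nets need $O(\theta^{-(p-1)})$ points. We list the nets for $\theta=1,\frac12,\frac14,\dots$ in order and stop after $Q(\eta)$ probes. ∎

### 3.4 Full Algorithm

The algorithm has two accuracy parameters $0<\delta\le\sigma=4^{-J}$, where $J\ge0$ is an integer. Set

$$T=\max\{1,\sqrt{\delta\sigma I}\},\qquad L=\log\frac{I}{\epsilon\delta}.$$

Let $P$ be the least integer with $\Lambda_*:=4^{-P}I\le10^{-10}\epsilon^6/I$. Put $\eta=\delta\sqrt{\Lambda_*/I}/512$ and $L_0=\lceil\log_2(20I/\eta)\rceil$. Let $W$ be the least positive integer with

$$\frac{W}{1+\ln W}\ge2^{18}P(J+2)(L_0+1)T .$$

Then $P,J,L_0=O(L)$ and $W=O(TL^4)$.

Each constraint has a *tracking norm*. After this norm has been in place for $\tau\ge1$ steps, it has been probed to accuracy $\alpha_\tau$. We use one of two schedules.

- **Eager:** $\alpha_\tau=\sigma/512$ and $\bar\tau=1$.
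- **Gradual:** $\alpha_\tau=1/(512\tau)$ and $\bar\tau=1/\sigma$. This schedule is allowed only if $PW<1/\sigma$.

For the current scale $\Lambda$, define thresholds $\rho_{-1}=0$ and $\rho_j=2^j\sqrt\Lambda$ for $0\le j\le J$. Define also $\beta_{-1}=1$, $\beta_j=4^{-j}$ for $0\le j<J$, and $\beta_J=\sigma/\bar\tau$. A *batch* is a collection of probes run in parallel. The measure $\mu$ is updated after each batch.

**Algorithm 1: Look-Ahead Superset Algorithm**

**Initialization.** Retain all instances and set $\Lambda=I$. Give each constraint the Euclidean tracking norm $N_i$ and the age $a_i=0$.

**Repeat the following phase $P$ times.**

1. **Static cuts.** For each $i$ and $-1\le j\le J$, take the norm $N_{ij}$ from Proposition 2 with $\rho=\rho_j$. Define
$$e_{ij}=[r_{i,N_{ij}}-\rho_j]^+,\qquad w_i=\sum_{j=-1}^J\frac{e_{ij}}{\sqrt{I\beta_j\Lambda}} .$$
In one batch, run the first $Q(\delta)$ probes of every $N_{ij}$.

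2. **Tracking.** Draw $t$ uniformly from $\{1,\dots,W\}$ and perform the following step $t$ times.
   - Increase every $a_i$ by one. In one batch, complete the first $Q(\alpha_{a_i})$ probes of every $N_i$.
   - Let $\psi_i=\int r_{i,N_i}\,d\mu$. Whenever $\psi_i>4(\sqrt{B_i(\mu,0)}+\eta)$, replace $N_i$ by the norm from Proposition 2 with $\rho=0$, and set $a_i=0$. Abort if some constraint would exceed $L_0$ replacements over the whole run.

3. **Checkpoint.** Let $D(\omega)=\sum_iw_i(\omega)/(1+a_i)$. Abort if $\int D\,d\mu>1/(1024T)$. Otherwise discard all $\omega$ with $D(\omega)>1/(1024T)$, and divide $\Lambda$ by $4$.

**Output.** Abort if $\mu=0$. Otherwise choose $\omega_1$ in the support of $\mu$ minimizing $\int\|y-y(\omega_1)\|^2d\mu$. Let $\mathcal G$ be the set of $\omega$ in the support with $\|y(\omega)-y(\omega_1)\|\le\epsilon^2/200$. Among the points $x(\omega)$ with $\omega\in\mathcal G$, return one with the smallest objective value.

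## 4 Convergence Analysis

We show first that every completed phase makes progress, and then that the true instance is unlikely to be lost. Throughout, the choice of $\eta$ ensures $I\eta^2\le\beta_j\Lambda/2$ for all $j$.

**Proposition 4.** *Initially and after every completed phase,*

$$B(\mu,\rho_j^2)\le\beta_j\Lambda\qquad(-1\le j\le J). \tag{5}$$

*Proof.* Initially (5) follows from $|g_i|\le1$. Consider a checkpoint that does not abort. Let $\mu$ and $\Lambda$ have their values just before it, and let $\mu'$ be the measure after discarding.

*An elementary inequality.* For numbers $e_{-1},\dots,e_J\ge0$ and $w=\sum_je_j/\sqrt{I\beta_j\Lambda}$, we claim

$$\delta\min_j(\rho_j+e_j)^2\le8\Lambda\big(Tw+T^2w^2/\bar\tau\big). \tag{6}$$

Let $r=\min_j(\rho_j+e_j)$. There are three cases.

- If $r\le2\rho_0$, then $r^2\le2\rho_0e_{-1}\le2\Lambda\sqrt I\,w$.
- If $2\rho_j<r\le4\rho_j$ with $0\le j<J$, then $e_j\ge r/2$, so $r^2\le8\rho_je_j\le8\Lambda\sqrt I\,w$.
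- If $r>2\rho_J$, then $r^2\le4e_J^2\le4I\beta_J\Lambda w^2$.

Since $\delta\sqrt I\le T$ and $\delta I\beta_J\le T^2/\bar\tau$, the claim follows.

*Young constraints.* Fix an integer $\tau$ with $1\le\tau\le\bar\tau$. Call $i$ *young* if $a_i<\tau$, and *old* otherwise. Then $\sum_{\text{young}}w_i\le\tau D$. For $\omega,\omega'$ in the support of $\mu$, the static cuts give

$$[g_i(\omega,\omega')]^-\le\delta\,(\rho_j+e_{ij}(\omega))(\rho_j+e_{ij}(\omega'))\quad\text{for every }j .$$

We apply (6) in two ways. First, we integrate this bound and take $e_j=\int e_{ij}\,d\mu$. Second, for a pair in the support of $\mu'$, we take $e_j=e_{ij}(\omega)+e_{ij}(\omega')$. In both cases the values of $w$ over the young constraints sum to at most $\tau/(512T)$. Therefore

$$\sum_{\text{young}}\iint[g_i]^-d\mu\,d\mu\le\frac{\tau\Lambda}{32},\qquad\sum_{\text{young}}[g_i(\omega,\omega')]^-\le\frac{\tau\Lambda}{32}\quad(\omega,\omega'\in\operatorname{supp}\mu'). \tag{7}$$

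*Old constraints.* After each tracking step, every current norm satisfies $\psi_i\le4(\sqrt{B_i(\mu,0)}+\eta)$. By (4),

$$\sum_{\text{old}}\iint[g_i]^-d\mu\,d\mu\le\alpha_\tau\sum_i\psi_i^2\le32\alpha_\tau\big(B(\mu,0)+\Lambda/2\big). \tag{8}$$

*The case $j=-1$.* By (3), $\sum_i\iint g_i\,d\mu\,d\mu\le0$. Using (7) and (8) with $\tau=1$, we obtain

$$B(\mu,0)\le2\sum_i\iint[g_i]^-d\mu\,d\mu\le\frac\Lambda{16}+\frac18\Big(B(\mu,0)+\frac\Lambda2\Big).$$

Hence $B(\mu',0)\le B(\mu,0)\le\Lambda/7$, which proves this case. It also shows that the right side of (8) is at most $32\alpha_\tau\Lambda$.

*The cases $j\ge0$.* For a pair in the support of $\mu'$, put

$$\Gamma=\sum_i\big(|g_i(\omega,\omega')|+|g_i(\omega',\omega)|\big),\qquad E=\sum_{\text{old}}\big([g_i(\omega,\omega')]^-+[g_i(\omega',\omega)]^-\big).$$

Inequalities (3) and (7) give $\Gamma\le\tau\Lambda/8+2E$. For nonnegative numbers, $\sum_l[c_l-s]^+\le[\sum_lc_l-s]^+$. So for $s\ge\tau\Lambda/8$,

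$$B(\mu',s)\le\frac12\iint[\Gamma-s]^+d\mu'\,d\mu'\le\iint E\,d\mu'\,d\mu'\le64\alpha_\tau\Lambda. \tag{9}$$

We need $B(\mu',s)\le\beta_j\Lambda/4$ at $s=4^j\Lambda/4$. For the eager schedule, take $\tau=1$, and (9) gives $\sigma\Lambda/8$. For the gradual schedule, take $\tau=4^j$. If $j<J$, then (9) gives $4^{-j}\Lambda/8$. If $j=J$, no constraint is old because $PW<4^J$, so $E=0$. ∎

**Proposition 5.** *For every finitely supported prior, Algorithm 1 returns an $\epsilon$-solution with probability at least $2/3$.*

*Proof.* There are three ways to fail.

*Too many replacements.* Let $c_i$ count the replacements of $N_i$. The quantity $\psi_i$ is the conditional expectation of $r_{i,N_i}$ times the indicator that the true instance is retained. New probe outcomes preserve it in expectation. Discarding cannot increase it, and a replacement at least halves it.

Thus $2^{c_i}\psi_i$ is a nonnegative supermartingale with initial value at most $1$. Replacement number $L_0+1$ requires it to exceed $2^{L_0}\eta$. By the maximal inequality and a union bound over $i$, this happens with probability at most $1/20$.

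*Loss at a checkpoint.* Condition on the start of a phase. Proposition 2, inequality (5) and Cauchy–Schwarz give

$$\sum_i\int e_{ij}\,d\mu\le2\big(\sqrt{I\beta_j\Lambda}+I\eta\big)\le4\sqrt{I\beta_j\Lambda},$$

so $\int\sum_iw_i\,d\mu\le4(J+2)$.

Imagine running all $W$ tracking steps, stopping at an abort. Each age is reset at most $L_0$ times, so the values $1/(1+a_i)$ sum over these steps to at most $(L_0+1)(1+\ln W)$.

Let $Z$ be the value of $D$ at the checkpoint for the true instance. Set $Z=0$ if that instance was already discarded or the run has already aborted. Since $t$ is uniform and independent of the instance,

$$\mathbb E Z\le\frac{4(J+2)(L_0+1)(1+\ln W)}{W}\le\frac1{2^{16}PT}.$$

The integral tested at the checkpoint is the conditional expectation of $Z$. Apply Markov's inequality to both $Z$ and this integral. The checkpoint then aborts or discards the true instance with probability at most $1/(32P)$. Over all phases this is at most $1/32$.

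*Loss at the output.* By (3) and (5),

$$\iint\|y(\omega)-y(\omega')\|^2d\mu\,d\mu\le80I\Lambda_*/\epsilon^2\le8\cdot10^{-9}\epsilon^4 .$$

Let $|\mu|$ denote the total mass. The choice of $\omega_1$ and Markov's inequality give $\mu(\mathcal G^c)^2\le|\mu|\,\mu(\mathcal G^c)\le1/400$. So the true instance is retained but outside $\mathcal G$ with probability at most $1/20$.

If the true instance lies in $\mathcal G$, items 1 and 2 of Proposition 1 show that the output is an $\epsilon$-solution. The three failure probabilities sum to less than $1/3$. ∎

**Theorem 1.** *Under Assumption 1, there are randomized algorithms using only linear calls with the following guarantees.*

1. *For any $M\ge1$: $\tilde O(M)$ calls per constraint in total, and $\tilde O\big(1+\sqrt I\,M^{-2/(p-1)}\big)$ rounds.*
2. *For any integer $m\ge\max\{1,I^{(p-3)/8}\}$: at most $m$ calls per constraint per round, and $\tilde O\big(1+I^{(p-1)/(2p+2)}m^{-2/(p+1)}\big)$ rounds.*
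3. *One call per constraint per round, and $\tilde O\big(I^{(p-1)/(2p)}\big)$ rounds.*

*Proof.* Algorithm 1 runs $O(TL^5)$ batches and $O(L^2\delta^{-(p-1)/2})$ probes per constraint. Each probe takes $O(L)$ successive calls. Under a limit of $m$ calls per constraint per round, a batch with $s$ probes per constraint takes $O(L\lceil s/m\rceil)$ rounds.

For item 1, use the eager schedule with $\delta=\sigma$ within a factor $4$ of $\max\{M^{-2/(p-1)},I^{-1/2}\}$.

For item 2, let $\delta_*=\max\{(m\sqrt I)^{-2/(p+1)},I^{-1/2}\}$ and $T_*=\delta_*\sqrt I$. The condition on $m$ gives $\delta_*\le I^{-1/4}$, and hence $1\le T_*\le I^{1/4}\le1/\delta_*$. Take $\delta=\sigma$ within a factor $4$ of $\delta_*/(C\log^6(I/\epsilon))$. For a large constant $C$, we have $T\le T_*$ and $PW<1/\sigma$, so the gradual schedule is allowed.

A static batch then takes $\tilde O(T_*)$ rounds, because $\delta_*^{-(p-1)/2}\le mT_*$. A tracking step at age $\tau$ runs $O(1+\tau^{(p-3)/2})=\tilde O(m)$ new probes, so it takes $\tilde O(1)$ rounds. The total is $\tilde O(T_*)$, as claimed.

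For item 3, use the eager schedule with $\sigma=1$ and $\delta=I^{-1/p}$. Then $T=\delta^{-(p-1)/2}=I^{(p-1)/(2p)}$, and each tracking step runs $O(1)$ probes per constraint.

It remains to remove the prior. Fix the known data and the parameters. Consider the deterministic strategies that run probes within the chosen budget and return a point of $\mathcal X_0$. There are finitely many, since probes and outcomes come from finite sets that do not depend on the prior.

Group the instances according to which strategies succeed on them, and keep one from each of the finitely many groups. By Proposition 5, every distribution on these instances admits a strategy with success probability at least $2/3$. The minimax theorem for finite games gives one mixture of strategies that achieves this probability on every instance. ∎

## 5 Lower Bound

We build a chain in which each secret key specifies where the next key is stored, as in pointer chasing [16]. Section 5.1 stores signs on the boundary of a convex set. Section 5.2 couples the constraints so that any $\epsilon$-solution reveals the whole chain. Section 5.3 shows that an algorithm learns only one key per round.

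### 5.1 Uncertainty Sets

For an integer $K$, let $\tau=c_pK^{-1/(p-1)}$. If $c_p\le1/8$ is small enough, the unit sphere contains a set $\mathcal A$ of $K$ *locations* at pairwise distance at least $8\tau$. For each $a\in\mathcal A$, fix a unit vector $e_a\perp a$. For $s=\pm1$, define

$$u(a,s)=a+s\tau e_a,\qquad h(a,s)=a-s\tau e_a .$$

Let $\mathcal B$ be the ball of radius $r=1-2\tau^2$ about the origin. Given one sign $s_a$ per location, put

$$\mathcal U=\operatorname{conv}\big(\mathcal B\cup\{u(a,s_a):a\in\mathcal A\}\big).$$

**Proposition 6.**

1. *For every $a$, we have $u^\top h(a,s_a)\le1-\tau^2$ on $\mathcal U$.*
2. *The slack $1-\tau^2-u(a',s')^\top h(a,s)$ is at most $2$. When $a=a'$, it equals $0$ if $s=s'$ and $-2\tau^2$ otherwise.*
3. *There is an oracle for $\mathcal U$ whose answer depends on at most one sign. The location of that sign is determined by the call alone.*

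*Proof.* Item 2 is a direct computation. Say that a unit vector $v$ *sees* $a$ if $\|v-a\|<4\tau$. Each $v$ sees at most one location. If $v^\top u(a,s)\ge r$, then $\|v-u(a,s)\|^2\le5\tau^2$, so $v$ sees $a$.

The direction of $h(a,s_a)$ sees $a$. On $\mathcal B$ and at the points of the other locations, we therefore have $u^\top h(a,s_a)\le r\sqrt{1+\tau^2}\le1-\tau^2$. At $u(a,s_a)$ the value is $1-\tau^2$. This proves item 1.

For item 3, fix a minimizer $u_0$ of the submitted function $\varphi$ on $\mathcal B$. If $u_0$ is interior, it is a global minimizer, and we return it with the zero normal.

Otherwise let $a$ be a location nearest to $u_0/r$. Let $u_1$ minimize $\varphi$ on $\operatorname{conv}(\mathcal B\cup\{u(a,s_a)\})$, taking $u_1=u_0$ if possible. Let $v$ be an outer normal certifying its optimality. It suffices to show that $v$ is also normal to $\mathcal U$ at $u_1$, and for this we may assume $\|v\|=1$.

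If $u_1=u_0$, then $v=u_0/r$. Otherwise $u_1\notin\mathcal B$, so the supporting hyperplane contains $u(a,s_a)$ and $v$ sees $a$. In both cases $v$ sees no other location. Hence $v^\top u(a',s_{a'})<r\le v^\top u_1$ for all $a'\ne a$. ∎

### 5.2 Coupling of the Constraints

**Parameters.** Fix $\gamma>0$ and an integer $M\ge1$, and suppose $T_*:=\sqrt I\,M^{-2/(p-1)}\ge I^\gamma$. We take $I$ large in terms of $p$ and $\gamma$. Choose an integer $\ell\ge1$ with $2/(\ell+4)<\gamma$, and a prime $q$ with

$$\tfrac12T_*^{1/(\ell+4)}\le q\le T_*^{1/(\ell+4)} .$$

Use $K=qM$ locations. Both $I$ and $K$ are bounded by fixed powers of $q$. So there are integers $G$ and $d$, depending only on $p$ and $\gamma$, with $q^{G-1}\ge I$ and $q^d\ge K^G$.

Let $A$ be a prime between $8Gq\ell^2d^{\ell+1}/\tau^2$ and twice that number. Then $A=O(q^3M^{2/(p-1)})$, and

$$2Gq^{2\ell}A^2=O(I/q^2)\le I. \tag{10}$$

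**Keys.** A *key* is a tuple $\theta=(\theta^1,\dots,\theta^G)\in\mathcal A^G$. Assign to the keys

- distinct polynomials $F_\theta$ over $\mathbb F_q$ of degree less than $d$;
- distinct polynomials $H_\theta$ over $\mathbb F_A$ of degree less than $d$;
- words $c_\theta\in\{\pm1\}^{\mathbb F_A}$ at pairwise Hamming distance at least $A/4$.

The polynomials form Reed–Solomon codes. The words exist because the greedy Gilbert–Varshamov construction supplies at least $e^{A/8}\ge K^G$ of them [17].

Take the complete $q$-ary tree of depth $\ell$, with the children of each node indexed by $\mathbb F_q$. List its nodes in preorder as $\nu_1,\dots,\nu_V$, so that $q^\ell<V\le2q^\ell$. A *key sequence* gives node $\nu_t$ a key $\theta_t$, where $\theta_1$ is fixed and public.

A key sequence also gives each node an *address*. The root has the empty address. Child $b$ of a node with key $\theta$ has that node's address followed by $F_\theta(b)$.

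**Constraints.** There is one constraint for each tuple

$$(\text{node},\ \text{possible address of that node},\ b,\ b',\ j),\qquad b,b'\in\mathbb F_A,\quad1\le j\le G .$$

By (10) there are at most $I$ of them, and we pad with trivial constraints. Each has an uncertainty set from Section 5.1. An instance is thus a *table* with one sign for each pair of a constraint and a location.

Given a key sequence, *group $b$ of node $\nu_t$* consists of $G$ table entries. Its $j$th entry is location $\theta_t^j$ of the constraint

$$(\nu_t,\ \text{address of }\nu_t,\ b,\ H_{\theta_t}(b),\ j).$$

A *plan* is a key sequence together with signs for the entries of all its groups, subject to one rule. For $t<V$, the signs in group $b$ of $\nu_t$ must have product $c_{\theta_{t+1}}(b)$.

A plan $\pi$ uses at most one entry of each constraint. If it uses location $a$ with sign $s$ in constraint $i$, set

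$$h_i^\pi=h(a,s),\qquad b_i^\pi=1-\tau^2,\qquad u_i^\pi=u(a,s).$$

Otherwise set $h_i^\pi=0$ and $b_i^\pi=0$. The hard problem is the robust linear program

$$\min\ x_0\quad\text{s.t. }x_0\in[0,1],\quad(h_i,b_i)_i\in\operatorname{conv}\{(h_i^\pi,b_i^\pi)_i:\pi\},\quad u^\top h_i\le b_i+x_0\ \ \forall u\in\mathcal U_i,\ \forall i. \tag{11}$$

Its known data do not depend on the table. If the table agrees with some plan, Proposition 6 shows that this plan is feasible with $x_0=0$ and has slack $1$ with $x_0=1$. Halving $u$ and $h_i$ and dividing the right sides by $4$ then gives Assumption 1.

The danger is that an incorrect plan gains slack by using the correct constraints at other locations. The addresses make such collisions too rare to pay for its violations.

**Proposition 7.** *For plans $\pi,\pi'$, let $\Delta=\sum_i\big(b_i^\pi-(u_i^{\pi'})^\top h_i^\pi\big)$, summed over the constraints used by $\pi'$. Then $\Delta\le0$. If the two key sequences differ, then $\Delta\le-1$.*

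*Proof.* Call a node *aligned* if its two addresses agree. Call an aligned node *merged* if its two keys agree, and *split* otherwise. Only constraints used by both plans contribute to $\Delta$, and these belong to aligned nodes.

At a merged node the plans use the same entries, so every term is nonpositive by Proposition 6. This settles the case of equal key sequences.

Call $t$ a *break* if $\nu_t$ is merged and $\theta_{t+1}\ne\theta'_{t+1}$. At a break, at least $A/4$ groups of $\nu_t$ have different products in the two plans. Hence $\nu_t$ contributes at most $-A\tau^2/2$. At a split node the polynomials $H$ agree at fewer than $d$ points, so the node contributes at most $2Gd$.

We now count split nodes. The root is merged, and all ancestors of an aligned node are aligned. A split node has at most $d$ aligned children. Therefore at most $q\ell d^\ell$ split nodes have the same nearest merged ancestor $\nu$.

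For such a $\nu$, let $\nu_{t+1}$ be the first node of its subtree, in preorder, that is not merged. Its parent is merged, so $\nu_{t+1}$ is aligned and hence split. Its predecessor $\nu_t$ is merged, so $t$ is a break. Each break arises in this way from at most $\ell$ nodes $\nu$, since these are ancestors of $\nu_{t+1}$.

With $n_b$ breaks, there are thus at most $q\ell^2d^\ell n_b$ split nodes. Consequently

$$\Delta\le n_b\big(2Gq\ell^2d^{\ell+1}-A\tau^2/2\big)\le-n_b .$$

If the key sequences differ, the index just before their first difference is a break, so $n_b\ge1$. ∎

### 5.3 Number of Rounds

**Theorem 2.** *Let $p\ge2$ and $\gamma>0$, and let $I$ be sufficiently large in terms of $p$ and $\gamma$. Let $\epsilon\le1/(3I)$, and let $M\ge1$ be an integer. There are known data, with $\mathcal X$ a polytope in $O(I)$ variables and $f,h_i,b_i$ affine, for which every randomized algorithm making at most $M$ calls per constraint needs at least*

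$$\big\lfloor I^{1/2-\gamma}M^{-2/(p-1)}\big\rfloor$$

*rounds. Consequently, an algorithm that solves all problems (1) in $R$ rounds with at most $m$ calls per constraint per round satisfies*

$$R+1\ge I^{(p-1)/(2p+2)-\gamma}\,m^{-2/(p+1)} .$$

*Proof.* If $T_*<I^\gamma$, the first claim is trivial. Otherwise use (11). Draw $\theta_2,\dots,\theta_V$ independently and uniformly. Then draw the table uniformly subject to the product rules of this key sequence. The table agrees with a plan $\pi'$ having these keys, so $f^*=0$.

*An $\epsilon$-solution determines the keys.* Fix in advance a representation of each point of the polytope as a convex combination $\xi$ of plans. Sum the constraints used by $\pi'$ at the scenarios $u_i^{\pi'}$. By Proposition 7, the total weight of plans with incorrect keys is at most $Ix_0\le1/3$. Thus the true key sequence is the only one with weight above $1/2$ in $\xi$.

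*The last key stays hidden.* By averaging, it suffices to consider a deterministic algorithm. By Proposition 6, each call reads at most one table entry. We may assume that the algorithm reads at most $M$ entries per constraint on every table.

Let $\mathbb P_t$ be the distribution in which the product rules are imposed only at $\nu_1,\dots,\nu_t$. The true distribution is $\mathbb P=\mathbb P_{V-1}$. Let $\mathcal E_t$ be the following event: for every $t'\le t$, the first $t'$ rounds read no complete group of any node $\nu_s$ with $s>t'$.

The groups are disjoint, and the signs in a proper subset of a group are independent and uniform. Hence, on $\mathcal E_t$, the keys and the transcript of the first $t$ rounds have the same joint law under $\mathbb P$ and $\mathbb P_t$. That transcript also determines which entries are read in round $t+1$.

Fix $s\ge t+2$. Under $\mathbb P_t$, the key $\theta_s$ is independent of the table and of the earlier keys, and those keys determine the address of $\nu_s$. For fixed $b,b'$, consider the $G$ constraints with this node, this address and these values. The probability that location $\theta_s^j$ has been read in the $j$th of them for every $j$ is at most $(M/K)^G=q^{-G}$. A union bound over $s,b,b'$ gives

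$$\mathbb P(\mathcal E_t\setminus\mathcal E_{t+1})=\mathbb P_t(\mathcal E_t\setminus\mathcal E_{t+1})\le VA^2q^{-G}.$$

Suppose the algorithm uses $R\le V-2$ rounds. Under $\mathbb P_R$, its output is independent of $\theta_V$. Using (10), its success probability under $\mathbb P$ is at most

$$V^2A^2q^{-G}+K^{-G}\le\frac{2I}{q^G}+\frac1q\le\frac3q<\frac23 .$$

So a successful algorithm needs

$$R\ge V-1\ge q^\ell\ge2^{-\ell}\,T_*\,I^{-2/(\ell+4)}\ge T_*I^{-\gamma}.$$

For the second claim, apply the first with $M=m(R+1)$ and solve for $R+1$. ∎

Theorems 1 and 2 together prove all entries of the table in Section 1.

## 6 Conclusion

For convex robust problems with uncertainty of fixed dimension, we have determined the high-accuracy tradeoff between the number of iterations and the number of cuts per constraint, up to a factor $I^{o(1)}$. With one cut per constraint per iteration, no rule makes the iteration count independent of $I$, even for planar uncertainty sets. The best possible exponent is $1/6$ for $p=2$ and $1/4$ for $p=3$.

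Two questions remain open. For $p\ge4$ and exactly one cut per iteration, our exponents $\frac12-\frac1{p+1}$ and $\frac12-\frac1{2p}$ do not meet. By Theorem 1, the smaller one is attained if the same number of cuts may be distributed unevenly over time. Also, our algorithms come from a minimax argument and are not computationally efficient. It would be valuable to reach the same bounds while solving only subproblems of the form (2).

## References

[1] B. Li, K. Kim, S. Leyffer. Polytopic superset algorithm for nonlinear robust optimization. arXiv:2302.12306, 2023.

[2] J. W. Blankenship, J. E. Falk. Infinitely constrained optimization problems. *J. Optim. Theory Appl.* 19, 1976.

[3] A. Mutapcic, S. Boyd. Cutting-set methods for robust convex optimization with pessimizing oracles. *Optim. Methods Softw.* 24, 2009.

[4] A. Ben-Tal, E. Hazan, T. Koren, S. Mannor. Oracle-based robust optimization via online learning. *Oper. Res.* 63, 2015.

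[5] N. Ho-Nguyen, F. Kılınç-Karzan. Online first-order framework for robust convex optimization. *Oper. Res.* 66, 2018.

[6] K. Postek, S. Shtern. First-order algorithms for robust optimization problems via convex-concave saddle-point Lagrangian reformulation. arXiv:2101.02669, 2021.

[7] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.

[8] Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM, 1994.

[9] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.

[10] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10, 1994.

[11] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. arXiv:1906.10655, 2019.

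[12] A. C.-C. Yao. Probabilistic computations: toward a unified measure of complexity. *FOCS*, 1977.

[13] S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

[14] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.* 63, 1978.

[15] S. Bubeck. Convex optimization: algorithms and complexity. *Found. Trends Mach. Learn.* 8, 2015.

[16] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.* 22, 1993.

[17] F. J. MacWilliams, N. J. A. Sloane. *The Theory of Error-Correcting Codes.* North-Holland, 1977.
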